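# KL and Rényi Convergence of Unadjusted Hamiltonian Monte Carlo via a Single Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee, Mitra and Wibisono showed that Wasserstein bounds on the mixing time and bias of unadjusted Hamiltonian Monte Carlo become bounds in Kullback–Leibler (KL) and Rényi divergence after one more transition. We give a short, self-contained proof of all four of their main theorems, under weaker hypotheses and with bounds that are no larger. Verlet and exact trajectories solve the same integral equation with different measures of time, so one comparison of two paths serves for both mixing and bias. The four theorems then reduce to estimates on one log-likelihood ratio. We bound its mean by adding the ratio for the opposite velocity shift, and its exponential moments by the triangle inequality in an Orlicz norm.

## 1 Introduction

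Let $\nu\propto e^{-f}$ be a probability density on $\mathbb R^d$ from which we wish to sample. Hamiltonian Monte Carlo (HMC) repeatedly draws a Gaussian velocity and follows the motion $\ddot x=-\nabla f(x)$ for a time $T$. Unadjusted HMC (uHMC) computes this motion with the velocity Verlet integrator and accepts every move. Its invariant law therefore only approximates $\nu$.

There are two errors to control: the distance from the chain to its invariant law, and the bias that remains in the long run. Wasserstein bounds on both are often available. Applications such as warm starts for Metropolis-adjusted chains require control of density ratios, which calls for KL or Rényi divergence. Bou-Rabee, Mitra and Wibisono [BMW26] supplied this in four theorems, one for each error and each divergence. The purpose of this paper is to simplify their proof.

### 1.1 Main Results

Theorems 1–4 below imply the theorems with the same numbers in [BMW26]. We keep the starting point of that paper, the one-shot coupling of Bou-Rabee and Eberle [BE23]. It shifts the velocity $v$ of one chain to $v+u(v)$ so that two trajectories end at the same point, and applies a Gaussian change of variables. We replace the rest of the argument as follows.

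**One comparison of paths.** In [BMW26], the coupling maps come from a discrete variational principle, and the map for the bias is a composition of two others. Their estimates rest on Corollary 14 and Lemmas 20 and 22–28 of [BE23], several of which are then redone at first order. Here the Verlet polygon and the exact trajectory solve one contractive integral equation. Subtracting the two equations bounds the shift in every case. The discretization error is a quadrature error along the polygon, whose second derivative vanishes between grid points. One identity bounds this error at both first and second order.

**The opposite shift.** The log-likelihood ratio $\ell_+$ of the shift $u$ has first-order terms, which [BMW26] handles by Gaussian integration by parts and a second-order determinant estimate. We add the ratio $\ell_-$ of the shift $-u$, whose mean is nonnegative. The first-order terms then cancel pointwise.

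**One norm.** The Rényi bounds in [BMW26] integrate over the velocity and the positions in separate stages. They use Gaussian concentration, joint convexity, a weak triangle inequality and several optimized parameters. We treat $\ell_+$ as a single random variable and bound its three terms in one Orlicz norm.

**Summary of contributions.**

- We prove the KL mixing and bias bounds with smaller constants (Theorems 1 and 2).
- We prove the Rényi mixing and bias bounds for all real $q>1$, with a shorter and smaller bias term (Theorems 3 and 4).
- We use no estimate from the HMC literature. The only fact about HMC that we quote is that exact HMC preserves $\nu$.

### 1.2 Context and Related Work

The closest works are [BMW26] and [BE23]. The latter introduced the one-shot map to obtain total variation bounds. Monmarché [Mon22] proved Wasserstein-to-entropy regularization for idealized HMC, and Camrud, Durmus, Monmarché and Stoltz [CDMS23] obtained KL bounds for unadjusted generalized HMC through a modified entropy. Warm starts from other Hamiltonian schemes are constructed in [ZAC26, CCLZ26].

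Several of our ingredients have precedents. The description of Verlet as free motion interrupted by kicks is standard [BS18]. The summed Verlet recursion and its near-identity Jacobian are used for overlap bounds in [CDWY20, CGJ23], and Lu [Lu26, Lemma A.1] bounds the KL divergence between general near-identity images of a Gaussian. Our quadrature estimate is the classical Peano kernel argument.

Comparing a shift with a multiple of itself is familiar from the theory of transformations of Gaussian measure [ÜZ00]. Adding a nonnegative divergence to cancel first-order terms is a known device in differential privacy [DRV10]. Our Orlicz product rule is a variant of [Ver18, Lemma 2.7.7].

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$ for their supremum over times in $[0,1]$. The standard Gaussian law is $\gamma_d$, and $m_j(\mu)=\int|x|^j\,d\mu$.

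If a $d\times d$ matrix $S$ has $|S|<1$, then $I+S$ has positive determinant and singular values in $[1-|S|,1+|S|]$. Hence
$$|\log\det(I+S)|\le \frac{d\,|S|}{1-|S|}.\tag{1}$$

### 2.1 Distances and divergences

For probability measures $\mu\ll\pi$ and real $q>1$, let
$$\mathsf{KL}(\mu\,\|\,\pi)=\mathbb E_\mu\log\frac{d\mu}{d\pi},\qquad \mathsf R_q(\mu\,\|\,\pi)=\frac1{q-1}\log\mathbb E_\mu\Big(\frac{d\mu}{d\pi}\Big)^{q-1}.$$
Both are $+\infty$ without absolute continuity. Neither increases when the same measurable map is applied to both measures. This is the data processing inequality [vEH14].

The sub-Gaussian norm is $\|Z\|_\psi=\inf\{c>0:\mathbb E e^{|Z|^2/c^2}\le2\}$. The distances $W_2(\mu,\pi)$ and $W_\psi(\mu,\pi)$ are the infima of $(\mathbb E|x-y|^2)^{1/2}$ and $\|x-y\|_\psi$ over couplings $(x,y)$ of $\mu$ and $\pi$. The infima are attained, by weak compactness and lower semicontinuity. Both distances satisfy the triangle inequality, by gluing couplings.

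### 2.2 Hamiltonian Monte Carlo

Fix $T>0$. If $h>0$ and $n=T/h$ is an integer, the Verlet iterates from $(x_0,v_0)=(x,v)$ are
$$x_{j+1}=x_j+hv_j-\tfrac{h^2}2\nabla f(x_j),\qquad v_{j+1}=v_j-\tfrac h2\big(\nabla f(x_j)+\nabla f(x_{j+1})\big).$$
Let $X^h_t(x,v)$ be the piecewise linear path with $X^h_{jh}=x_j$. For $h=0$, let $X^0_t(x,v)$ solve $\ddot X=-\nabla f(X)$ with initial data $(x,v)$. The kernel $P_h$ sends $x$ to the law of $X^h_T(x,v)$ with $v\sim\gamma_d$. Conservation of energy and phase-space volume gives $\nu P_0=\nu$.

**Normalization.** Divide positions and times by $T$, and replace $f$ by $f(T\,\cdot)$. Velocities and divergences are unchanged. The step size and all distances are divided by $T$, and a bound on $\nabla^jf$ is multiplied by $T^j$. It therefore suffices to prove one-step estimates for $T=1$.

**The integral equation.** Let $T=1$. Let $\tau_0$ be Lebesgue measure on $[0,1]$, and for $h>0$ let
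$$\tau_h=\tfrac h2\delta_0+h\sum_{j=1}^{n-1}\delta_{jh}+\tfrac h2\delta_1 .$$
Define $(\mathcal I_hg)_t=\int_{[0,t]}(t-s)\,g_s\,\tau_h(ds)$. Each $\tau_h$ is a probability measure with mean $\frac12$, so
$$\|\mathcal I_hg\|_\infty\le\tfrac12\|g\|_\infty.\tag{2}$$
The Verlet polygon starts with slope $v-\frac h2\nabla f(x_0)$, and its slope jumps by $-h\nabla f(x_j)$ at each interior grid time $jh$. Thus, for $h>0$ as for $h=0$, the path $X=X^h(x,v)$ and its Jacobian $J=\nabla_vX$ satisfy
$$X_t=x+tv-(\mathcal I_ha)_t,\qquad J_t=tI-(\mathcal I_hA)_t,\tag{3}$$
where $a=\nabla f(X)$ and $A=\nabla^2f(X)J$.

## 3 The One-shot Coupling

**Assumption 1.** The potential satisfies:

- (a) $\nabla f(0)=0$;
- (b) $f\in C^2$ and $|\nabla^2f|\le L$;
- (c) $f\in C^3$ and $|\nabla^3f|\le M$;
- (d) $f\in C^4$ and $|\nabla^4f|\le N$.

Throughout the paper we assume (a)–(c) and $LT^2\le\frac1{12}$. Part (d) is used only where stated. In [BMW26], the origin is a global minimum and $L(T^2+Th)\le\frac1{12}$.

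In this section $T=1$. We compare $P_h$ with $P_\eta$, taking $\eta=h$ for mixing and $\eta=0$ for bias. The three lemmas are proved in Appendix A.

### 3.1 The velocity shift

Given $x,y,v$, with $a$ and $A$ as in (3), put
$$r=|x-y|,\qquad \varepsilon=\|(\mathcal I_h-\mathcal I_\eta)a\|_\infty,\qquad \varepsilon'=\|(\mathcal I_h-\mathcal I_\eta)A\|_\infty .$$

**Lemma 1.** *There is a unique $u=u(x,y,v)$ with $X^h_1(x,v)=X^\eta_1(y,v+u)$. It is a $C^1$ function. Writing $\nabla u$ for its Jacobian in $v$, we have*
$$|u|\le\tfrac{23}{22}r+\tfrac{12}{11}\varepsilon,\qquad |\nabla u|\le\min\Big\{\tfrac1{11},\ \tfrac58M(r+2\varepsilon)+\tfrac{12}{11}\varepsilon'\Big\}.$$

For mixing, $\varepsilon=\varepsilon'=0$. For bias, these are errors of the trapezoidal rule, and estimating them gives the following.

**Lemma 2.** *Let $\theta=h-\eta$ and $\rho=|x|+|v|$. If $\theta\le\frac12$, then*
$$|u|\le1.05\,r+0.3\,\theta L\rho,\qquad |\nabla u|\le\tfrac58Mr+0.3\,\theta(L+M\rho).\tag{4}$$
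*Under Assumption 1(d), with no restriction on $\theta$,*
$$|u|\le1.05\,r+\tfrac12\theta^2(L\rho+M\rho^2),\qquad |\nabla u|\le\tfrac58Mr+\theta^2\big(L+M\rho+(M^2+N)\rho^2\big).\tag{5}$$

### 3.2 The likelihood ratio

Now let $(x,y)$ be any coupling of $\mu$ and $\pi$, and let $v\sim\gamma_d$ be independent of it. Define
$$\ell_\pm=\pm\langle v,u\rangle+\tfrac12|u|^2-\log\det(I\pm\nabla u).$$

**Lemma 3.** *We have $\mathbb Ee^{-\ell_\pm}=1$ and*
$$\mathsf R_q(\mu P_h\,\|\,\pi P_\eta)\le\tfrac1{q-1}\log\mathbb Ee^{(q-1)\ell_+}.$$
*If $\mathbb E|u|^2<\infty$, then $\ell_\pm$ are integrable and $\mathsf{KL}(\mu P_h\,\|\,\pi P_\eta)\le\mathbb E\ell_+$.*

## 4 Statement of the Theorems

We return to general $T$. Let $Q$ be a Markov kernel with invariant law $\tilde\nu$, and let $W$ be $W_2$ or $W_\psi$. As in [BMW26], the Wasserstein estimates are hypotheses.

**Assumption 2.** There are $c_1\ge1$ and $c_2>0$ such that $W(\mu Q^k,\tilde\nu)\le c_1e^{-c_2k}W(\mu,\tilde\nu)$ for all laws $\mu$ and integers $k\ge0$.

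**Assumption 3.** $W(\tilde\nu,\nu)\le\Delta_h$.

Below, $\mu$ is any initial law and $k$ is a nonnegative integer.

### 4.1 Guarantees in KL Divergence

**Theorem 1.** *If $Q=P_h$ satisfies Assumption 2 for $W_2$, then*
$$\mathsf{KL}(\mu P_h^{k+1}\,\|\,\tilde\nu)\le c_1^2e^{-2c_2k}\Big(\frac9{8T^2}+\frac25dM^2T^4\Big)W_2^2(\mu,\tilde\nu).$$

The constants in [BMW26, Theorem 1] are $\frac94$ and $20$. For the bias, define
$$\mathsf C(\mu)=dL^2+\Big(\frac{L^2}{T^2}+2dM^2\Big)\big(m_2(\mu)+T^2d\big)+\Big(\frac{4M^2}{T^2}+8d(M^2T^2+N)^2\Big)\big(m_4(\mu)+T^4d(d+2)\big).$$

**Theorem 2.** *If Assumption 1(d) holds and $Q$ satisfies Assumptions 2 and 3 for $W_2$, then*
$$\mathsf{KL}(\mu Q^kP_h\,\|\,\nu)\le2\Big(\frac2{T^2}+4dM^2T^4\Big)\Big(c_1^2e^{-2c_2k}W_2^2(\mu,\tilde\nu)+\Delta_h^2\Big)+4h^4\,\mathsf C(\mu Q^k).$$

The bound in [BMW26, Theorem 2] is the same expression with $\frac94,\frac{363}2$ in place of $2,4$ inside the first parentheses, and with $45,4,45,4,45$ in place of the coefficients $1,1,2,4,8$ in $\mathsf C$. Section 5 gives the key step for both theorems, and Appendix B completes their proofs.

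### 4.2 Guarantees in Rényi Divergence

Fix a real $q>1$ and put $B=8dMT^2+\frac{3\sqrt d}{2T}$. Each theorem specifies constants $\delta_1,\delta_2$ and requires
$$k\ge\frac1{c_2}\log\bigg(\frac{c_1W_\psi(\mu,\tilde\nu)}{4\sqrt{\log2}}\Big(\delta_1+\sqrt{\delta_1^2+16(\log2)\delta_2}\Big)\bigg).\tag{6}$$
We abbreviate $\Lambda_k=c_1^2e^{-c_2k}\max\{1,W_\psi^2(\mu,\tilde\nu)\}$.

**Theorem 3.** *Let $Q=P_h$ satisfy Assumption 2 for $W_\psi$. Put $\delta_1=(q-1)B$ and $\delta_2=\frac{9q(q-1)}{8T^2}$. If (6) holds, then*
$$\mathsf R_q(\mu P_h^{k+1}\,\|\,\tilde\nu)\le\frac{\delta_1+\delta_2}{q-1}\sqrt{\log2}\;\Lambda_k .$$

**Theorem 4.** *Let $Q$ satisfy Assumptions 2 and 3 for $W_\psi$, and let $\|y\|_\psi\le K_\nu$ for $y\sim\nu$. Put $s=2q-1$, $\delta_1=sB$ and $\delta_2=\frac{9qs}{4T^2}$. Suppose that*
$$h\le\tfrac T2,\qquad sB\Delta_h\le\tfrac5{12},\qquad shK_\nu\big(dMT+0.54\sqrt d\,L\big)\le0.6.\tag{7}$$
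*If (6) holds, then*
$$\mathsf R_q(\mu Q^kP_h\,\|\,\nu)\le\frac{3(\delta_1+\delta_2)}{2s}\sqrt{\log2}\;\Lambda_k+\mathsf{bias},$$
*where*
$$\mathsf{bias}=B\Delta_h+\frac{10\Delta_h^2}{T^2}+hK_\nu\big(2dMT+\sqrt d\,L\big)+0.7\,h^2L^2K_\nu^2.\tag{8}$$

The thresholds (6) and the terms containing $\Lambda_k$ are exactly those of [BMW26]. Appendix C.4 checks that the hypotheses of [BMW26, Theorem 4] imply (7), and that its bias term is at least (8). Section 6 gives the key step for both theorems, and Appendix C completes their proofs.

## 5 The Key Step in KL Divergence

Suppose that $\mathbb E|u|^2<\infty$. Since $\mathbb Ee^{-\ell_-}=1$, Jensen's inequality gives $\mathbb E\ell_-\ge0$. Moreover,
$$\ell_++\ell_-=|u|^2-\log\det\big(I-(\nabla u)^2\big).$$
By Lemma 3, inequality (1) and $|\nabla u|\le\frac1{11}$, we obtain
$$\mathsf{KL}(\mu P_h\,\|\,\pi P_\eta)\le\mathbb E(\ell_++\ell_-)\le\mathbb E\Big(|u|^2+\tfrac{121}{120}\,d\,|\nabla u|^2\Big).\tag{9}$$
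The resulting bound is trivial if $\mathbb E|u|^2=\infty$. Substituting the estimates on $u$ gives the next lemma, as shown in Appendix B.1.

**Lemma 4.** *For all laws $\mu,\pi$,*
$$\mathsf{KL}(\mu P_h\,\|\,\pi P_h)\le\Big(\frac9{8T^2}+\frac25dM^2T^4\Big)W_2^2(\mu,\pi).$$
*Under Assumption 1(d),*
$$\mathsf{KL}(\mu P_h\,\|\,\pi P_0)\le\Big(\frac2{T^2}+4dM^2T^4\Big)W_2^2(\mu,\pi)+4h^4\,\mathsf C(\mu).$$

## 6 The Key Step in Rényi Divergence

For a real random variable $Z$, let
$$\|Z\|_*=\inf\{c>0:\mathbb Ee^{|Z|/c}\le4\}.$$
This is the Orlicz norm of the convex function $(e^t-1)/3$, and it is monotone in $|Z|$. It satisfies $\|1\|_*\le1$ and
$$\|Z^2\|_*\le\|Z\|_\psi^2,\qquad \|ZZ'\|_*\le\tfrac12\|Z\|_\psi\|Z'\|_\psi\ \text{ for independent }Z,Z',\qquad \|Z\|_*\le\|Z\|_\psi.\tag{10}$$
The first inequality is immediate. For the second, normalize both $\psi$-norms to $1$ and note that $\mathbb Ee^{2|ZZ'|}\le\mathbb Ee^{Z^2}\,\mathbb Ee^{Z'^2}\le4$. The third follows by taking $Z'=1$.

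If $\|\ell_+\|_*\le\mathcal E\le\frac1{q-1}$, Jensen's inequality gives $\mathbb Ee^{(q-1)\ell_+}\le4^{(q-1)\mathcal E}$. By Lemma 3,
$$\mathsf R_q(\mu P_h\,\|\,\pi P_\eta)\le\mathcal E\log4.\tag{11}$$
It remains to bound the norm, which Appendix C.1 does by the triangle inequality.

**Lemma 5.** *Let $W_\psi(\mu,\pi)\le\omega$, and consider either of two cases:*

- *Mixing: $\eta=h$. Set $\sigma=0$.*
- *Bias: $\eta=0$, $h\le T/2$, $\pi=\nu$, and $\|y\|_\psi\le K_\nu$ for $y\sim\nu$. Set $\sigma=hK_\nu$.*

*Put $z=\omega/T+0.6L\sigma$. For an optimal coupling of $\mu$ and $\pi$,*
$$\|\ell_+\|_*\le\mathcal E:=0.9\sqrt d\,z+dMT(T\omega+\sigma)+\tfrac23z^2 .$$
*In particular, (11) holds whenever $(q-1)\mathcal E\le1$.*

## 7 Discussion

The applications in [BMW26] to strongly log-concave targets and to mutual information follow from its four theorems, so they carry over unchanged.

The norm bound also gives a quadratic estimate, by a cancellation familiar from concentrated differential privacy [BSt16]. In the setting of Lemma 5, suppose that $0<q\mathcal E\le1$, and put $\lambda=q-1$. Using $\mathbb Ee^{-\ell_+}=1$ and $\lambda^n+\lambda\le\lambda q^{n-1}$ for $n\ge2$, we get
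$$\mathbb Ee^{\lambda\ell_+}-1=\mathbb E\big(e^{\lambda\ell_+}+\lambda e^{-\ell_+}-q\big)\le\frac\lambda q\sum_{n\ge2}\frac{\mathbb E|q\ell_+|^n}{n!}\le\lambda q\mathcal E^2\,\mathbb E\big(e^{|\ell_+|/\mathcal E}-1\big)\le3\lambda q\mathcal E^2 .$$
Hence $\mathsf R_q(\mu P_h\,\|\,\pi P_\eta)\le3q\mathcal E^2$. The Rényi mixing error therefore eventually decays like $e^{-2c_2k}$, and the Rényi bias is $O(h^2+\Delta_h^2)$ when the other parameters are fixed.

## Appendix A: Proofs for the One-shot Coupling

Here $T=1$, so $L\le\frac1{12}$.

### A.1 Proof of Lemma 1

*Existence.* By (2) and (3), $|J_t-tI|\le\frac1{24}\|J\|_\infty$. Thus, for every step size and all initial data,
$$\|J\|_\infty\le\tfrac{24}{23},\qquad |J_1-I|\le\tfrac1{23}.\tag{12}$$
The map $X_1^\eta(y,\cdot)$ is therefore the identity plus a contraction. It is bijective by Banach's fixed point theorem, so $u$ exists and is unique. It is $C^1$ by the implicit function theorem.

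Let $Y=X^\eta(y,v+u)$ and $\bar J=(\nabla_vX^\eta)(y,v+u)$. Differentiating $X_1=Y_1$ gives $J_1=\bar J_1(I+\nabla u)$. By (12),
$$|\nabla u|=|\bar J_1^{-1}(J_1-\bar J_1)|\le\tfrac{23}{22}|J_1-\bar J_1|\le\tfrac1{11}.\tag{13}$$

*Paths.* Put $D=\|Y-X\|_\infty$. Subtracting the path equations (3) gives $Y_t-X_t=y-x+tu+G_t$, where
$$G=(\mathcal I_h-\mathcal I_\eta)a+\mathcal I_\eta\big(\nabla f(X)-\nabla f(Y)\big),\qquad \|G\|_\infty\le\varepsilon+\tfrac D{24}.$$
Setting $t=1$ yields $u=x-y-G_1$, and so
$$Y_t-X_t=(1-t)(y-x)+G_t-tG_1 .$$
It follows that $D\le r+2\varepsilon+\frac D{12}$. Therefore
$$D\le\tfrac{12}{11}(r+2\varepsilon),\qquad |u|\le r+\varepsilon+\tfrac D{24}\le\tfrac{23}{22}r+\tfrac{12}{11}\varepsilon .$$

*Jacobians.* Subtracting the Jacobian equations (3) gives
$$\bar J-J=(\mathcal I_h-\mathcal I_\eta)A+\mathcal I_\eta\big((\nabla^2f(X)-\nabla^2f(Y))J\big)+\mathcal I_\eta\big(\nabla^2f(Y)(J-\bar J)\big).$$
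By (2) and (12), $\frac{23}{24}\|\bar J-J\|_\infty\le\varepsilon'+\frac{12}{23}MD$. Then (13) gives $|\nabla u|\le\frac{12}{11}\big(\varepsilon'+\frac{12}{23}MD\big)$. Insert the bound on $D$ and use $\big(\frac{12}{11}\big)^2\frac{12}{23}<\frac58$. ∎

### A.2 Proof of Lemma 2

If $\theta=0$, Lemma 1 suffices. Assume that $\eta=0<h$.

*Quadrature.* Let $g$ be continuous on $[0,1]$ and $C^1$ on each cell $[jh,(j+1)h]$. Time derivatives are taken within cells. On each cell put $p(s)=\frac12(s-jh)\big((j+1)h-s\big)$. Then $p$ vanishes on the grid, $0\le p\le h^2/8$, and $p'(s)=(\tau_h-\tau_0)([0,s])$ off the grid. Integration by parts gives
$$\big((\mathcal I_h-\mathcal I_0)g\big)_t=\int_0^tp'(s)\,g_s\,ds-\int_0^tp'(s)(t-s)\,\dot g_s\,ds .$$
The first integral equals $p(t)g_t-\int_0^tp\,\dot g$, so its norm is at most $\frac{h^2}8(\|g\|_\infty+\|\dot g\|_\infty)$.

The second has norm at most $\|\dot g\|_\infty\int_0^1|p'(s)|(1-s)\,ds=\frac h8\|\dot g\|_\infty$, because $|p'|$ is symmetric about $\frac12$ and has integral $h/4$. If $g$ is $C^2$ on each cell, we may instead integrate it by parts on each cell. All boundary terms vanish, giving the bound $\frac{h^2}8(\|\dot g\|_\infty+\|\ddot g\|_\infty)$. Altogether,
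$$\|(\mathcal I_h-\mathcal I_0)g\|_\infty\le\begin{cases}\frac h{16}\big(\|g\|_\infty+3\|\dot g\|_\infty\big)&\text{if }h\le\frac12,\\[3pt] \frac{h^2}8\big(\|g\|_\infty+2\|\dot g\|_\infty+\|\ddot g\|_\infty\big)&\text{if }g\text{ is }C^2\text{ on each cell.}\end{cases}\tag{14}$$

*The integrands.* Since $|\nabla f(x)|\le L|x|$, (2) and (3) give $\|X\|_\infty\le\frac{24}{23}\rho$. Differentiating (3) gives $|\dot X|\le|v|+L\|X\|_\infty$ and $|\dot J|\le1+L\|J\|_\infty$. With $\kappa=1.1>\frac{25}{23}$, we thus have
$$|X|,\,|\dot X|\le\kappa\rho,\qquad |J|,\,|\dot J|\le\kappa .$$
Within a cell, $\ddot X=0$ and $\ddot J=0$. The chain rule therefore gives
$$\begin{aligned}|a|&\le\kappa L\rho,&|\dot a|&\le\kappa L\rho,&|\ddot a|&\le\kappa^2M\rho^2,\\ |A|&\le\kappa L,&|\dot A|&\le\kappa L+\kappa^2M\rho,\quad&|\ddot A|&\le2\kappa^2M\rho+\kappa^3N\rho^2 .\end{aligned}$$
Only the last bound uses Assumption 1(d). The first line of (14) yields
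$$\varepsilon\le0.275\,hL\rho,\qquad \varepsilon'\le h(0.275\,L+0.23\,M\rho).$$
The second yields
$$\varepsilon\le h^2(0.42\,L\rho+0.16\,M\rho^2),\qquad \varepsilon'\le h^2(0.42\,L+0.61\,M\rho+0.17\,N\rho^2).$$
Substituting into Lemma 1 and using $L\le\frac1{12}$ gives (4) and (5). ∎

### A.3 Proof of Lemma 3

Let $\Pi$ be the law of $(x,y,v)$, and let $\Pi_\pm$ be the law of $(x,y,v\pm u)$. Since $|\nabla u|\le\frac1{11}$, both maps $v\mapsto v\pm u$ are diffeomorphisms of $\mathbb R^d$. Hence $\Pi_\pm$ is equivalent to $\Pi$, and a change of variables gives
$$\frac{d\Pi_\pm}{d\Pi}(x,y,v\pm u)=\frac{e^{-|v|^2/2}}{e^{-|v\pm u|^2/2}\det(I\pm\nabla u)}=e^{\ell_\pm}.$$
In particular, $\mathbb Ee^{-\ell_\pm}=\int\frac{d\Pi}{d\Pi_\pm}\,d\Pi_\pm=1$.

The map $(x,y,v)\mapsto X_1^\eta(y,v)$ sends $\Pi$ to $\pi P_\eta$. By the definition of $u$, it sends $\Pi_+$ to $\mu P_h$. Data processing gives both divergence bounds. Integrability of $\ell_\pm$ when $\mathbb E|u|^2<\infty$ follows from (1) and the Cauchy–Schwarz inequality. ∎

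## Appendix B: Mixing Time and Bias in KL Divergence

### B.1 Proof of Lemma 4

Take $T=1$ and a coupling with $\mathbb Er^2=W_2^2(\mu,\pi)$. If $\eta=h$, Lemma 1 bounds the last integrand in (9) by $(\frac98+\frac25dM^2)r^2$. This proves the first claim.

If $\eta=0$, then (5) and Cauchy–Schwarz give
$$|u|^2\le2\big(r^2+h^4L^2\rho^2+h^4M^2\rho^4\big),$$
$$\tfrac{121}{120}|\nabla u|^2\le4\big(M^2r^2+h^4L^2+h^4M^2\rho^2+h^4(M^2+N)^2\rho^4\big).$$
Insert these into (9), and use $\mathbb E\rho^2\le2(m_2(\mu)+d)$ and $\mathbb E\rho^4\le8\big(m_4(\mu)+d(d+2)\big)$. ∎

### B.2 Proofs of Theorems 1 and 2

For Theorem 1, apply the first part of Lemma 4 to $\mu P_h^k$ and $\tilde\nu=\tilde\nu P_h$, and use Assumption 2.

For Theorem 2, apply the second part to $\mu Q^k$ and $\nu=\nu P_0$, and use
$$W_2^2(\mu Q^k,\nu)\le2c_1^2e^{-2c_2k}W_2^2(\mu,\tilde\nu)+2\Delta_h^2 .\qquad∎$$

## Appendix C: Mixing Time and Bias in Rényi Divergence

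### C.1 Proof of Lemma 5

Take $T=1$ and put $V=\|v\|_\psi$. By convexity, $\mathbb Ee^{3|v|^2/(8d)}\le\mathbb Ee^{3\xi^2/8}=2$ for $\xi\sim\gamma_1$. Thus $V\le\sqrt{8d/3}$, and $0.55\,V\le0.9\sqrt d$.

In the bias case, the vector field $ye^{-f(y)}$ and its divergence are integrable, so the divergence integrates to zero. Together with Jensen's inequality, this gives
$$d=\mathbb E\langle y,\nabla f(y)\rangle\le L\,\mathbb E|y|^2\le\tfrac{\log2}{12}K_\nu^2\le\tfrac1{17}K_\nu^2 .$$
In the mixing case, $\theta=0$. In both cases, therefore,
$$\|\theta y\|_\psi\le\sigma,\qquad \theta V\le0.4\,\sigma,\qquad \theta\sqrt d\le\sigma/4 .$$
Since $\rho\le r+|y|+|v|$, estimate (4) gives
$$|u|\le1.1\,r+0.3\,\theta L(|y|+|v|),\qquad |\nabla u|\le0.8\,Mr+0.3\,\theta(L+M|y|+M|v|).$$
By (1), $|\ell_+|\le|v||u|+\frac12|u|^2+1.1\,d\,|\nabla u|$. We apply (10) to each term, using $\|r\|_\psi\le\omega$ and the independence of $v$ and $(x,y)$:
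$$\begin{aligned}\big\||v||u|\big\|_*&\le\tfrac12V(1.1\,\omega+0.3L\sigma)+0.3\,\theta LV^2&&\le0.9\sqrt d\,(\omega+0.5L\sigma),\\ \big\|\tfrac12|u|^2\big\|_*&\le\tfrac12(1.1\,\omega+0.42L\sigma)^2&&\le\tfrac23z^2,\\ \big\|1.1\,d\,|\nabla u|\big\|_*&\le1.1\,d\,(0.8M\omega+0.3\,\theta L+0.42M\sigma)&&\le dM(\omega+\sigma)+0.09\sqrt d\,L\sigma .\end{aligned}$$
The right-hand sides sum to $\mathcal E$. ∎

### C.2 Proof of Theorem 3

Put $w=c_1e^{-c_2k}W_\psi(\mu,\tilde\nu)$, so that $\max\{w,w^2\}\le\Lambda_k$. By the quadratic formula, (6) is equivalent to $\frac{\delta_1w}{2\sqrt{\log2}}+\delta_2w^2\le1$. Since $0.6\le\frac1{2\sqrt{\log2}}$, we have
$$0.6\,\delta_1w+\delta_2w^2\le1,\qquad 0.6\log4\le\sqrt{\log2}.\tag{15}$$
Apply the mixing case of Lemma 5 to $\mu P_h^k$ and $\tilde\nu$, with $\omega=w$. Then
$$(q-1)\mathcal E\le(q-1)\Big(0.6\,Bw+\frac{2w^2}{3T^2}\Big)\le0.6\,(\delta_1w+\delta_2w^2)\le1 .$$
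By (11) and (15), the divergence is at most $\sqrt{\log2}\,(\delta_1w+\delta_2w^2)/(q-1)$. ∎

### C.3 Proof of Theorem 4

With $w$ as above, (15) holds for the constants $\delta_1,\delta_2$ of Theorem 4. Apply the bias case of Lemma 5 to $\mu Q^k$ and $\nu$, with $\omega=w+\Delta_h$. Write $\mathcal E=\mathcal E_1+\frac23z^2$. By (15) and (7),
$$0.9\,z\le\mathcal E_1\le0.6\,B(w+\Delta_h)+hK_\nu\big(dMT+0.54\sqrt d\,L\big)\le\frac{1+0.25+0.6}s=\frac{1.85}s .$$
Hence $\frac23z^2\le2.85/s^2$. Since $q-1=(s-1)/2$,
$$(q-1)\mathcal E\le\frac12\Big(1.85+\frac1s-\frac{2.85}{s^2}\Big)\le\frac12\Big(1.85+\frac1{11.4}\Big)<1 .$$
Thus (11) applies and gives
$$\mathsf R_q(\mu Q^kP_h\,\|\,\nu)\le\sqrt{\log2}\,B(w+\Delta_h)+hK_\nu\big(2dMT+\sqrt d\,L\big)+z^2 .$$
Since $\frac1{2.8}+\frac1{10}+\frac{0.36}{0.7}<1$, Cauchy–Schwarz gives
$$z^2\le\frac{2.8\,w^2}{T^2}+\frac{10\,\Delta_h^2}{T^2}+0.7\,h^2L^2K_\nu^2 .$$
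The terms without $w$ sum to at most (8). Because $2.8\le\frac{27}8\sqrt{\log2}$, the terms with $w$ sum to at most $\frac3{2s}\sqrt{\log2}\,(\delta_1w+\delta_2w^2)$. Now use $\max\{w,w^2\}\le\Lambda_k$. ∎

### C.4 Comparison with Theorem 4 of [BMW26]

Put $\bar u=(1+\frac1{4s})^{1/2}\in[1,\frac98]$ and $b=\frac{704}{225}dMT+\frac{49}{180}\sqrt d\,L$. With its constants written out, the hypotheses of that theorem imply
$$h\le\tfrac{25}7(\bar u-1)T<\tfrac T2,\qquad s\Big(33dMT^2+\frac{3\sqrt d}{2T}\Big)\Delta_h\le\frac{\sqrt{\log2}}2<\frac5{12},\qquad shK_\nu b\le\frac{\sqrt{\log2}}{2\sqrt2}<0.3 .$$
Since $dMT+0.54\sqrt d\,L\le2b$, these imply (7).

Its bias is a sum of five nonnegative terms. As $1+3s\bar u^2\ge\frac{19}4$, the last four are at least
$$\Big(66dMT^2+\frac{3\sqrt d}T\Big)\Delta_h,\qquad \frac{171\,\Delta_h^2}{16\,T^2},\qquad 4hK_\nu b,\qquad \frac{19}2\Big(\frac{49}{180}\Big)^2h^2L^2K_\nu^2 .$$
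Each is at least the corresponding term of (8).
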